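# A Stopping Rule for Noisy Convex Minimization without Curvature Bounds, Order-Optimal at Nondegenerate Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many noisy function values are needed to stop within Euclidean distance $\beta$ of the minimizer of an unknown convex function on $\mathbb R^n$ when no curvature bound is available. We construct a rule that stops wrongly with probability at most $\gamma$ for every continuous unimodal objective and every i.i.d. noise. Suppose in addition that the noise variance is at most a known $\sigma^2$, and that the objective is convex and $C^2$ near its minimizer with unknown Hessian $H\succ0$. Then, for $\beta$ below an inverse polynomial in the problem parameters, the expected number of measurements is
$$O\big(\sigma^2n^2(\operatorname{tr}H^{-1})^2\beta^{-4}\log(1/\gamma)\big).$$
Under Gaussian noise, every rule that is valid for convex objectives needs this number at each such objective, up to an absolute constant. For any convex objective with a unique minimizer, the same rule has a polynomial bound in terms of the Gaussian width of the sublevel sets.

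## 1 Introduction

An objective function that can be evaluated only with noise is commonly minimized by feeding difference quotients into a stochastic approximation, as in the finite-difference method (FDSA) of [1,2]. The user must then decide when the candidate is close enough to the minimizer. Wada and Fujisaki [3] answered this for quadratics whose Hessian is known to lie between $I/2$ and $I$. After $O(n\alpha^{-2}+n^{5/2}\sigma^3\beta^{-3}\gamma^{-3/2})$ measurements, the error is at most $\alpha\|x_1-x^*\|_2+\beta$ with probability $1-\gamma$. They raised the case of nonquadratic convex objectives. Their later rules [4] are also computed from prior information on the objective.

Related work does not give the cost of such a guarantee under convexity alone. Minimax bounds [5–7] and Hessian-dependent bounds [8] concern the objective gap, which yields a distance guarantee only when a growth constant is known. The data-driven rules of [9,10] use stochastic gradients, and the certificates of [11] concern Lipschitz objectives. The closest work is that of Cai, Chen and Zhu [12]. They obtain confidence intervals for the minimizer that are optimal at each convex function, in one dimension and with a fixed design.

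In this paper, we determine the cost at every nondegenerate convex minimum, for small $\beta$ and Gaussian noise. The upper and lower bounds differ by a factor independent of the dimension, the Hessian and the confidence level. Reaching the $\beta$-neighborhood of the minimizer at fixed confidence takes $O(\sigma^2n^2\|H^{-1}\|_2^2\beta^{-4})$ measurements. Knowing that it has been reached replaces the norm of $H^{-1}$ by its trace. On the quadratics of [3], the cost is therefore of order $n^4\sigma^2\beta^{-4}\log(1/\gamma)$. Our rule uses randomized differences, and its central test can be applied to the output of FDSA or of any other method.

Several ingredients are borrowed. Sampling on a sphere comes from [13,14], contracting a sampling law toward the minimizer from [15], and aggregating affine inequalities into a certificate from [16]. Probing a norm with a random vector goes back at least to [17]. A related $\sqrt n$ loss is known for approximating radii of convex bodies [18]. Our lower bound applies the change of measure in [19] to a smoothed anisotropic form of the hidden-minimizer construction in [20]. The main new step is to produce an affine inequality with a prescribed random normal at the optimal cost, without any assumption on curvature for its validity.

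Section 2 states the results, and Sections 3–5 prove them. Section 6 illustrates the bounds, and Section 7 concludes.

## 2 Problem Settings and Main Results

We consider the minimization of an unknown $f:\mathbb R^n\to\mathbb R$. A measurement at $x$ returns $y(x)=f(x)+\epsilon$, where the noise variables are i.i.d. Unless stated otherwise, they have mean zero and variance at most a known $\sigma^2>0$. Measurement points may be chosen adaptively and at random.

We call $f$ *unimodal about* $x^*$ if it is continuous and nondecreasing along every ray from $x^*$. A convex function is unimodal about each of its minimizers. A *stopping rule* takes a random number $N$ of measurements and returns a point $\hat x$. Given $\beta>0$ and $\gamma\in(0,1/4]$, it is *valid* on a class of functions if
$$\mathbb P\big(N<\infty,\ \|\hat x-x^*\|_2>\beta\big)\le\gamma$$
whenever $f$ belongs to the class and is unimodal about $x^*$.

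The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. We write
$$\Delta(x)\doteq f(x)-f(x^*),\qquad \|x\|_M\doteq\sqrt{x^TMx},\qquad \Psi_p(M)\doteq\sigma^2n^2\Big(\frac{\operatorname{tr}M^{-1}}{\beta^2}\Big)^p,$$
and $J_n\doteq\lceil\log_2(120\sqrt n)\rceil$.

The first result is a test of a given candidate, with a budget known in advance. It uses a guess $(M,p)$ of the shape of $f$, but its error guarantee holds even if the guess is wrong.

**Theorem 1** Given $z\in\mathbb R^n$, $M\succ0$ and $p\ge2$, there is a test that takes at most
$$C_p\big(\Psi_p(M)+n^2J_n^{4p}\big)\log(1/\gamma)$$
measurements and has the following properties.

(a) If $f$ is unimodal about $x^*$ and $\|z-x^*\|_2>\beta$, it accepts with probability at most $\gamma$. This holds for every i.i.d. noise, without moment assumptions.

(b) It accepts with probability at least $1-\gamma$ if $f$ is convex, $\|z-x^*\|_M\le c\beta/\sqrt{\operatorname{tr}M^{-1}}$, and
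$$\tfrac18\|x-x^*\|_M^p\le\Delta(x)\le2\|x-x^*\|_M^p\quad\text{whenever }\|x-x^*\|_2\le6J_n^4\beta.\tag{1}$$

We call a convex $f$ *$(H,\rho)$-regular*, where $H\succ0$ and $\rho\in(0,\infty]$, if it is $C^2$ and satisfies $H/2\preceq\nabla^2f\preceq H$ on the open ball of radius $\rho$ about its minimizer. Every convex function that is $C^2$ near $x^*$ with $\nabla^2f(x^*)\succ0$ is regular, with $H=\frac32\nabla^2f(x^*)$ and some $\rho>0$.

For a convex $f$ with a unique minimizer, define the Gaussian width of its sublevel sets by
$$\operatorname{wd}_f(\delta)\doteq\mathbb E\sup_{\Delta(x)\le\delta}|\theta^T(x-x^*)|,\qquad\theta\sim\mathcal N(0,I).$$
It tends to zero with $\delta$. Given an initial candidate $x_1$, let $S\ge2$ be an upper bound on $n$, $\sigma$, $\|x_1-x^*\|_2$, and the Lipschitz constant of $f$ on the ball of radius $\|x_1-x^*\|_2+3$ about $x_1$.

**Theorem 2** Let $\beta\le1$. There is a stopping rule, using only $n,\sigma,\beta,\gamma$ and $x_1$, with the following properties.

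(a) It is valid on all unimodal functions, for every i.i.d. noise.

(b) If $f$ is convex with a unique minimizer, and $\delta\in(0,1]$ satisfies $\operatorname{wd}_f(\delta)\le c\beta$, then
$$\mathbb EN\le\big(S/(\beta\delta)\big)^C\log(1/\gamma).$$

(c) Let $f$ be $(H,\rho)$-regular, and let $S$ also bound $1/\sigma$, $1/\rho$, $\|H\|_2$ and $\|H^{-1}\|_2$. If $\beta\le S^{-C}$, then
$$\mathbb EN\le C\,\Psi_2(H)\log(1/\gamma).$$

The matching lower bound holds at each individual objective.

**Theorem 3** Let the noise be $\mathcal N(0,\sigma^2)$. Consider any stopping rule that is valid on the convex functions with a unique minimizer.

(a) At every $(H,\rho)$-regular $f$ with $50\sqrt n\,\beta\le\rho$,
$$\mathbb EN\ge c\,\Psi_2(H)\log(1/\gamma).$$
If $\rho=\infty$, it suffices that the rule be valid on the functions whose Hessian lies everywhere between $H/(202n)$ and $2H$.

(b) At $f(x)=\|x\|_H^p$ with $p\ge2$, we have $\mathbb EN\ge c_p\Psi_p(H)\log(1/\gamma)$. The same bound holds for every test with properties (a) and (b) of Theorem 1 for $M=H$.

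In particular, we obtain the following for the objectives considered in [3].

**Corollary 1** Let $f$ be quadratic with Hessian between $I/2$ and $I$, let the noise be $\mathcal N(0,\sigma^2)$, and let $\beta$ be as in Theorem 2(c). The least value of $\mathbb EN$ at $f$ among rules valid on all convex functions lies between two absolute multiples of $n^4\sigma^2\beta^{-4}\log(1/\gamma)$.

These bounds have a common form. For $f=\|x\|_H^p$, the quantity $\Psi_p(H)$ is of order $n^2\sigma^2/\delta^2$, where $\delta$ solves $\operatorname{wd}_f(\delta)=\beta$.

The width cannot be replaced by the radius of the sublevel set, even in the polynomial bound of Theorem 2(b). For $f=\|x\|_2^p$, $x_1=0$, $\beta=\sigma=1$ and fixed $\gamma$, that replacement would give $\mathbb EN\le C_pn^C$. Theorem 3(b) gives $\mathbb EN\ge c_pn^{p+2}$ for every $p\ge2$.

## 3 Proof of Theorem 1

We change coordinates by $x\mapsto M^{1/2}x$ and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the new norm and inner product. The symbol $\|\cdot\|_2$ keeps its original meaning. Thus, with $\tau\doteq\operatorname{tr}M^{-1}$,
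$$\|x\|_2^2=\langle x,M^{-1}x\rangle\le\tau|x|^2.$$

Each pair of measurements will give an affine function whose mean at $x^*$ is nonpositive. We steer the measurements so that a positive combination of these functions has a prescribed Gaussian gradient and is not too negative at $z$. For a distant $x^*$, this fails with constant probability.

**Comparisons.** A comparison has a center $X$, a radius $r$ and a clipping level $B$. Draw $U$ uniformly on the unit sphere and, independently, $V$ uniformly in the unit ball. With $[\cdot]_B$ denoting clipping to $[-B,B]$, set
$$Y\doteq[\,y(X+rU)-y(X+rV)\,]_B,\qquad g\doteq\frac nrYU,\qquad \ell(x)\doteq\langle g,x-X\rangle-nY.$$

**Stages.** A stage has a tilt $v\in\mathbb R^n$ and positive parameters $(\delta,r,T,R)$ with $r\le R$. Put
$$B\doteq4\max\{\sigma,\delta\},\qquad k\doteq\Big\lceil\frac{Tn^2B^2}{\delta r^2}\Big\rceil,\qquad a\doteq\frac Tk.\tag{2}$$
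Start at $X_1=z$. For $t=1,\dots,k$, obtain $g_t,\ell_t$ from a comparison at $X_t$ and update
$$X_{t+1}=X_t-a(g_t-v).\tag{3}$$
The stage *aborts* as soon as $|X_{t+1}-z|>R$. Otherwise it returns $\bar\ell\doteq k^{-1}\sum_t\ell_t$. Summing (3) shows that then $|\nabla\bar\ell-v|\le R/T$.

**Trials.** A trial has $J$ stages, with deterministic parameters $(\delta_j,r_j,T_j,R_j)$ and weights $w_j>0$. Draw
$$\theta_1\sim\mathcal N\big(0,\ M^{-1}+(\tau/n)I\big).$$
Run stage $j$ with tilt $\theta_j/w_j$, and put $\theta_{j+1}\doteq\theta_j-w_j\nabla\bar\ell_j$. An abort ends the trial. After each completed stage,
$$|\theta_{j+1}|\le w_jR_j/T_j.\tag{4}$$
The trial *passes* if no stage aborts and $L\doteq\sum_jw_j\bar\ell_j$ satisfies $L(z)\ge-\beta/8$. We call its parameters *admissible* if
$$\frac{w_JR_J}{T_J}\le\frac18\sqrt{\frac\tau n},\qquad \sum_{j=1}^J\frac{w_j^2\delta_j}{T_j}\Big(\frac2\tau+\frac{3R_j^2}{\beta^2}\Big)\le\frac1{400}.\tag{5}$$

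**The test.** Run $\lceil50\log(1/\gamma)\rceil$ independent trials, and accept if at least 85% of them pass. By Hoeffding's inequality, it suffices to make the passing probability at most $0.75$ in case (a) and at least $0.95$ in case (b). The next three lemmas provide these bounds.

**Lemma 1** Let $\mathcal B$ be the ball of radius $r$ about $X$, and let $W$ be uniform in $\mathcal B$.

(i) For every noise law and every $x$, we have $\mathbb E\,\ell(x)^2\le(nB/r)^2(|x-X|^2/n+r^2)$.

(ii) For every noise law, $\mathbb E\,\ell(x^*)\le0$ if $f$ is unimodal about $x^*$.

(iii) Suppose that $f$ is convex, $B\ge4\sigma$, and $f$ oscillates by at most $B/2$ on $\mathcal B$. Then there is $\omega:\mathcal B\to[1/2,1]$ such that
$$\mathbb E\,\ell(x)=\mathbb E\big[\omega(W)\langle\nabla f(W),x-W\rangle\big]\quad\text{for all }x.$$

*Proof:* Claim (i) follows from $\ell(x)=(n/r)Y(\langle U,x-X\rangle-r)$ and $|Y|\le B$.

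Let $\Phi(u)\doteq\mathbb E[u-f(W)+\epsilon-\epsilon']_B$, where $\epsilon,\epsilon'$ are independent noise variables, and let $\phi\doteq\Phi\circ f$. The function $\Phi$ is nondecreasing and 1-Lipschitz. We have $\mathbb E[Y\mid U]=\phi(X+rU)$. Also $\mathbb E\phi(W)=0$, since this is the mean of the clipped difference of two i.i.d. variables.

Keep $\phi$ fixed. Its average over a ball is continuously differentiable in the center and the radius. At $\mathcal B$, the two derivatives are
$$\frac nr\,\mathbb E[\phi(X+rU)U]=\mathbb Eg,\qquad \frac nr\big(\mathbb E\phi(X+rU)-\mathbb E\phi(W)\big)=\frac nr\,\mathbb EY.$$
The point $W+t(x-W)$ is uniform in the ball with center $X+t(x-X)$ and radius $(1-t)r$. Hence
$$\mathbb E\,\ell(x)=\frac d{dt}\Big|_{t=0}\mathbb E\,\phi\big(W+t(x-W)\big).\tag{6}$$
Moving toward $x^*$ does not increase $\phi$, which proves (ii).

In case (iii), Chebyshev's inequality gives $\mathbb P(|\epsilon-\epsilon'|<B/2)\ge1/2$. The difference quotients of $\Phi$ on $f(\mathcal B)$ therefore lie in $[1/2,1]$. Thus $\nabla\phi=\omega\nabla f$ almost everywhere in $\mathcal B$, with $\omega\in[1/2,1]$. Since $\phi$ is locally Lipschitz, we may differentiate under the expectation in (6). $\square$

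**Lemma 2** Let $f$ be unimodal about $x^*$ with $\|z-x^*\|_2>\beta$. For every noise law, an admissible trial passes with probability at most $0.75$.

*Proof:* Put $D^2\doteq\|x^*-z\|_2^2+(\tau/n)|x^*-z|^2$. Then $D>\beta$ and $\langle\theta_1,x^*-z\rangle\sim\mathcal N(0,D^2)$. If the trial passes, (4) and (5) give
$$L(x^*)=L(z)+\langle\theta_1-\theta_{J+1},x^*-z\rangle\ge\langle\theta_1,x^*-z\rangle-D/4.\tag{7}$$

Let $Z$ be the sum, over all executed comparisons, of the terms $(w_j/k_j)\ell_t(x^*)$ minus their conditional means given the past. By Lemma 1(ii), $L(x^*)\le Z$ when no stage aborts. Every center in stage $j$ is within $R_j$ of $z$. Lemma 1(i), (2) and (5) therefore yield
$$\mathbb EZ^2\le\sum_j\frac{w_j^2\delta_j}{T_j}\Big(\frac{2|x^*-z|^2}n+3R_j^2\Big)\le\frac{D^2}{400}.$$
By (7), passing requires $\langle\theta_1,x^*-z\rangle<D/2$ or $Z\ge D/4$. These events have probabilities at most $0.70$ and $0.04$. $\square$

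**Lemma 3** Let $f$ be convex with a minimizer $x^*$. Suppose that a stage satisfies the following conditions.

- (H1) $f$ is $(\delta/r)$-Lipschitz on the ball of radius $R+r$ about $z$, and $|v|\le\delta/r$.
- (H2) $|z-x^*|^2\le T\delta$ and $r^2\le T\delta$.
- (H3) $\langle v,x^*-z\rangle\le\delta$, and $\langle v,x-x^*\rangle\le\Delta(x)/4+\delta$ whenever $|x-z|\le R$.

Then
$$\mathbb P(\text{abort})\le20T\delta/R^2,\qquad \mathbb E\big[\max\{-\bar\ell(z),0\}\,\mathbf 1_{\text{no abort}}\big]\le11\delta.$$

*Proof:* Write $e_t\doteq X_t-x^*$, and let $\mathbb E_t$ denote conditional expectation before the $t$-th comparison. By (H1), Lemma 1(iii) applies. Together with convexity it gives
$$\mathbb E_t\ell_t(x^*)\le-\Delta(X_t)/2,\qquad|\mathbb E_t\ell_t(X_t)|\le\delta.$$
Since $\langle g_t,e_t\rangle=\ell_t(X_t)-\ell_t(x^*)$, condition (H3) implies $\langle\mathbb E_tg_t-v,e_t\rangle\ge\Delta(X_t)/4-2\delta$. Moreover $|g_t-v|\le2nB/r$, so $a|g_t-v|^2\le4\delta$. Hence
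$$\mathbb E_t|e_{t+1}|^2\le|e_t|^2-\frac a2\Delta(X_t)+8a\delta.\tag{8}$$
Summing up to the last executed step $\kappa$ and using (H2), we obtain
$$\mathbb E|e_{\kappa+1}|^2\le9T\delta,\qquad\mathbb E\,\frac1k\sum_{t\le\kappa}\Delta(X_t)\le18\delta.\tag{9}$$
Thus $\mathbb E|X_{\kappa+1}-z|^2\le20T\delta$, and Markov's inequality proves the first claim.

For the second claim, write
$$-\ell_t(z)=\langle g_t-v,X_t-z\rangle+\langle v,X_t-z\rangle-\ell_t(X_t)$$
and average each term over $t$.

The first term equals $(|X_t-z|^2-|X_{t+1}-z|^2)/(2a)+a|g_t-v|^2/2$. Since $X_1=z$, its average is at most $2\delta$.

The second term is at most $\Delta(X_t)/4+2\delta$. By (9), it contributes at most $6.5\delta$ in expectation.

The third term has conditional mean at most $\delta$ and absolute value at most $nB$. The average of its centered part has $L^2$ norm at most $nB/\sqrt k\le r\sqrt{\delta/T}\le\delta$. The three contributions total less than $11\delta$. $\square$

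We now choose the parameters. Let $A$ be a large absolute constant, $J=J_n$, $d_j\doteq j^2\beta/(A\sqrt\tau)$ and $\nu_j\doteq d_j^{p-1}/32$. Set
$$\delta_j=d_j^p,\qquad R_j=Aj^2d_j,\qquad T_j=\frac{2R_j}{\nu_j},\qquad r_j=\frac{\delta_j}{6^pR_j^{p-1}},\qquad w_j=\frac{30\sqrt\tau}{2^j\nu_j}.$$
Then $r_j\le d_j\le R_j$, and
$$\frac{w_jR_j}{T_j}=\frac{15\sqrt\tau}{2^j}=w_{j+1}\nu_{j+1},\qquad\frac{w_j^2\delta_j}{T_j}=\frac{14400\,\tau}{4^jAj^2},\qquad\frac{R_j^2}{\beta^2}=\frac{j^8}\tau.\tag{10}$$
Therefore (5) holds for large $A$, and Lemma 2 proves part (a).

For part (b), take $c=1/A$, so that $|z-x^*|\le d_1$. Since $\mathbb E|\theta_1|^2=2\tau$, we have $|\theta_1|\le15\sqrt\tau=w_1\nu_1$ with probability at least $0.99$. On this event, (4) and (10) show that every executed stage has a tilt of norm at most $\nu_j$.

We check the conditions of Lemma 3. The bounds (1) hold for $|x-x^*|\le6R_J$. By convexity and the upper bound in (1), subgradients at points with $|x-x^*|\le3R_j$ have norm at most $2(6R_j)^p/(3R_j)\le\delta_j/r_j$. Also $\nu_j\le\delta_j/r_j$, so (H1) holds. Condition (H2) follows from $T_j\delta_j=64R_jd_j$. Condition (H3) follows from $\nu_jd_1\le\delta_j$ and
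$$\nu_j|x-x^*|\le\tfrac1{32}\max\{|x-x^*|,d_j\}^p\le\Delta(x)/4+\delta_j.$$

By Lemma 3 and Markov's inequality, the trial fails with probability at most
$$0.01+\sum_j\frac{20T_j\delta_j}{R_j^2}+\frac{88}\beta\sum_jw_j\delta_j=0.01+\frac1A\sum_j\Big(\frac{1280}{j^2}+\frac{88\cdot960\,j^2}{2^j}\Big).$$
This is below $0.05$ for large $A$, which proves (b).

Finally, (2) gives
$$k_j\le C_pn^2j^{4p-2}\big(1+\sigma^2/\delta_j^2\big)\le C_p\big(n^2j^{4p-2}+j^{-2}\Psi_p(M)\big).$$
Summing over $j$ gives the stated budget and completes the proof. The growth of $d_j$ with $j$ is what keeps a factor $\log n$ out of the leading term.

## 4 Proof of Theorem 2

The rule works in independent rounds $i=1,2,\dots$. Put $m_1\doteq\lceil n+\sigma+\beta^{-1/41}\rceil$. Round $i$ uses $m\doteq m_1+i-1$ and runs its tests at level $\gamma_i\doteq\gamma/(4i^2)$.

1. Compute a rough candidate $z_0$ and a matrix $M$ as in Lemma 4.
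2. Test $z_0$ with the one-stage trials of Lemma 5. If it is accepted, return it.
3. Refine $z_0$ to $z$ as in Lemma 6. Apply Theorem 1 to $(z,M)$ with $p=2$. If $z$ is accepted, return it.

Below, "$m$ is large" means that $m\ge S^C$ for a suitable $C$.

**Lemma 4** With at most $Cm^{41}$ measurements, one can compute $z_0$ and $M\succeq I/m$ with the following property. Let $f$ be convex with a unique minimizer, and let $m$ be large. With probability at least $1-Cm^{-4}$, we have $\Delta(z_0)\le3m^{-4}$ and, in the setting of Theorem 2(c),
$$H/4\preceq M\preceq2H,\qquad\|z_0-x^*\|_M\le1/m.\tag{11}$$

*Proof:* We use the original coordinates. For each $d=1,\dots,m$, run (2)–(3) from $x_1$ with $v=0$, $\delta=m^{-8}$, $r=m^{-9}$ and $T=m^{10}$. Instead of aborting, project each iterate onto the ball of radius $d$ about $x_1$. Record the average of the centers. Each run takes $O(m^{40})$ measurements.

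For $d=\lfloor\|x_1-x^*\|_2\rfloor+1$, the derivation of (8) applies, and projection preserves that inequality. By (9) and convexity, this run's average has expected gap at most $18m^{-8}$.

Measure $f$ at each of the $m$ averages $m^{15}$ times, and let $z_0$ be the one with the least sample mean. All sample means are accurate to $m^{-4}$ except with probability $\sigma^2m^{-6}\le m^{-4}$. Together with Markov's inequality, this proves the first claim.

Next let $h=1/m$ and $f_h(x)\doteq\mathbb Ef(x+u+u')$, where $u,u'$ are independent and uniform on $[-h,h]^n$. Write $u^{j,s}$ for $u$ with its $j$-th coordinate replaced by $sh$. Then
$$\partial_j\partial_lf_h(z_0)=\frac1{4h^2}\sum_{s,s'=\pm1}ss'\,\mathbb Ef\big(z_0+u^{j,s}+(u')^{l,s'}\big).$$
Estimate each entry with $j\le l$ by $m^{14}$ noisy samples of this four-point difference. Let $M$ be the resulting symmetric matrix if it is $\succeq I/m$, and let $M=I$ otherwise.

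Suppose that $f$ is regular and $\Delta(z_0)\le3m^{-4}$. Outside the regular ball, $\Delta\ge1/(4S^3)$. So $z_0$ is inside it, and $\|z_0-x^*\|_H^2\le12m^{-4}$. For large $m$, all sampled points are inside it too, whence $H/2\preceq\nabla^2f_h(z_0)\preceq H$.

Each sample has second moment at most $S^2m^2+\sigma^2m^4\le2m^6$. The Frobenius error therefore exceeds $1/m$ with probability at most $2m^{-4}$. Since $I/m\preceq H/4$ for large $m$, we obtain (11). $\square$

**Lemma 5** Consider the one-stage trial at $z=z_0$ with the identity in place of $M$ and with
$$\delta_1=\frac1m,\qquad w_1=\frac\beta{A\delta_1},\qquad R_1=\beta,\qquad T_1=8\beta w_1,\qquad r_1=\frac\beta{Am^2}.$$
It is admissible and takes at most $Cm^{10}$ measurements. Suppose that $f$ is convex with a unique minimizer, $m$ is large, $\Delta(z_0)\le\delta_1$ and $\operatorname{wd}_f(\delta_1)\le\beta/A^2$. Then it passes with probability at least $0.95$.

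*Proof:* Here $\tau=n$, $w_1R_1/T_1=1/8$ and $w_1^2\delta_1/T_1=1/(8A)$, so (5) holds. The cost follows from (2).

We have $\theta_1\sim\mathcal N(0,2I)$. Except with probability $4\sqrt2/A+2n/m^4$,
$$\sup_{\Delta(x)\le\delta_1}|\langle\theta_1,x-x^*\rangle|\le\frac\beta{4A},\qquad|\theta_1|\le m^2.$$
The tilt $v=\theta_1/w_1$ then satisfies $|\langle v,x-x^*\rangle|\le\delta_1/4$ on this sublevel set. If $\Delta(x)>\delta_1$, the point $x^*+(\delta_1/\Delta(x))(x-x^*)$ belongs to the set, so $\langle v,x-x^*\rangle\le\Delta(x)/4$. This gives (H3).

The width bound implies $|z_0-x^*|\le\sqrt{\pi/2}\,\beta/A^2$. Since $T_1\delta_1=8\beta^2/A$, condition (H2) holds. Condition (H1) holds because $\delta_1/r_1=Am/\beta\ge\max\{S,|v|\}$.

By Lemma 3, the remaining failure probability is at most $(160+88)/A$. This proves the claim for large $A$. $\square$

For the refinement, we return to the coordinates of Section 3. Put
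$$r=\frac\beta{A^2\sqrt\tau},\qquad B=4\sigma,\qquad k=2+\Big\lceil\frac{n^2\sigma^2}{r^4}\Big\rceil.$$
Starting from $X_1=z_0$, iterate $X_{t+1}=\Pi(X_t-16g_t/t)$, where $\Pi$ projects onto $\{|x-z_0|\le1/m\}$. Let $z=X_{k+1}$.

**Lemma 6** In the setting of Theorem 2(c), suppose that $m$ is large and (11) holds. Then $|z-x^*|\le\beta/(A\sqrt\tau)$ with probability at least $0.9$.

*Proof:* Since $m\ge S^C$ and $\beta\le S^{-C}$, all sampling balls lie in the regular ball, where now $I/4\preceq\nabla^2f\preceq4I$. On each of them $f$ oscillates by at most $8r(2/m+r)\le2\sigma$. With $e_t=X_t-x^*$, Lemma 1(iii) gives
$$\langle\mathbb E_tg_t,e_t\rangle\ge\tfrac18|e_t|^2-4r(|e_t|+r)\ge\tfrac1{16}|e_t|^2-68r^2.$$
Thus, with a constant $C'$ independent of $A$,
$$\mathbb E|e_{t+1}|^2\le\Big(1-\frac2t\Big)\mathbb E|e_t|^2+C'\Big(\frac{r^2}t+\frac{n^2\sigma^2}{r^2t^2}\Big).$$
Multiplying by $t(t-1)$ and summing over $2\le t\le k$ yields
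$$\mathbb E|z-x^*|^2\le C'\Big(r^2+\frac{n^2\sigma^2}{r^2k}\Big)\le2C'r^2.\tag{12}$$
By Markov's inequality, the failure probability is at most $2C'/A^2$. $\square$

We now combine the lemmas. Both tests in a round are admissible and use fresh measurements. The probability of a wrong stop is therefore at most $2\sum_i\gamma_i<\gamma$, which proves (a).

Round $i$ takes at most
$$C\big(m^{41}+\Psi_2(M)\big)\log(1/\gamma_i)\tag{13}$$
measurements, and $\operatorname{tr}M^{-1}\le nm$ always. For (b), take $c=A^{-2}$. By Lemmas 4 and 5, every round with $m\ge\max\{S^C,1/\delta\}$ stops with probability at least $1/2$. Summing (13) over the earlier rounds and over a geometric tail proves (b).

In case (c), the condition $\beta\le S^{-C}$ makes $m_1$ large and ensures $6J_n^4\beta<\rho$. When (11) holds, so does (1) with $p=2$. By Lemmas 4 and 6 and Theorem 1(b), every round stops with probability at least $1/2$.

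Under (11) we have $\Psi_2(M)\le16\Psi_2(H)$. In all cases $\Psi_2(M)\le m^4\Psi_2(H)$, since $\operatorname{tr}H^{-1}\ge n/m$. Hence $\mathbb E\Psi_2(M)\le C\Psi_2(H)$. Furthermore,
$$m^{41}\le Ci^{41}(S^{41}+1/\beta)\le Ci^{41}\Psi_2(H),$$
because $\Psi_2(H)\ge S^{-4}\beta^{-4}$. We conclude that
$$\mathbb EN\le C\,\Psi_2(H)\sum_{i\ge1}2^{1-i}i^{41}\log(4i^2/\gamma)\le C\,\Psi_2(H)\log(1/\gamma).$$
This proves Theorem 2.

## 5 Proof of Theorem 3

We construct objectives with distant minimizers such that no single measurement distinguishes many of them from $f$. Normalize $x^*=0$ and $f(0)=0$. Take coordinates along the eigenvectors of $H$, scaled so that $H$ becomes $I$, and write $|\cdot|$ for the new norm. Put
$$s\doteq3\beta/\sqrt{\operatorname{tr}H^{-1}}.$$
For every $\zeta\in\{\pm1\}^n$, the point $s\zeta$ has original norm $\|s\zeta\|_2=3\beta$.

**Lemma 7** In the setting of Theorem 3(a), for each $\zeta$ there is a convex $f_\zeta$ with unique minimizer $s\zeta$ and the following property. Let $v$ be a subgradient of $f$ at $x$, and put $\xi\doteq\langle v,\zeta\rangle/|v|$, with $\xi=0$ if $v=0$. Then
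$$0\le f(x)-f_\zeta(x)\le\frac{25s^2(1+\xi^2)^2}n,\tag{14}$$
and the difference vanishes unless $|v|\le s(4|\xi|+2)$. If $\rho=\infty$, then $I/(202n)\preceq\nabla^2f_\zeta\preceq2I$.

*Proof:* Let $F$ be the convex conjugate of $f$, and let $\Omega\doteq\{|v|<8s\sqrt n\}$. The ball $|x|\le16s\sqrt n$ lies in the regular ball. On its boundary, $\langle\nabla f(x)-v,x\rangle>0$ for every $v\in\Omega$. So each such $v$ is the gradient of $f$ at an interior point. Consequently $F$ is $C^2$ on $\Omega$, with $I\preceq\nabla^2F\preceq2I$, $F(0)=0$ and $\nabla F(0)=0$.

On $\Omega$ define
$$b(v)\doteq s\langle v,\zeta\rangle+s^2+\tfrac14|v|^2-F(v)\le s|v|\xi+s^2-\tfrac14|v|^2.\tag{15}$$
If $b(v)>0$, then $|v|\le s(4|\xi|+2)\le6s\sqrt n$.

Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[1,\infty)$ and $\chi''\le2$. Put $F_\zeta\doteq F+s^2\chi(b/s^2)$ on $\Omega$ and $F_\zeta\doteq F$ elsewhere. On $\Omega$,
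$$\nabla^2F_\zeta=(1-\chi')\nabla^2F+\tfrac12\chi'I+s^{-2}\chi''\,\nabla b\,\nabla b^T.$$
Where $b>0$ we have $|\nabla b|\le10s\sqrt n$, so this matrix lies between $I/2$ and $202nI$. Since $F_\zeta=F$ near the boundary of $\Omega$, the function $F_\zeta$ is closed and convex.

Let $f_\zeta$ be its conjugate. Then $f_\zeta\le f$, and the unique minimizer of $f_\zeta$ is $\nabla F_\zeta(0)=s\zeta$. The Hessian bounds for $\rho=\infty$ follow by inversion.

If $F_\zeta(v)=F(v)$, then $f_\zeta(x)\ge\langle v,x\rangle-F(v)=f(x)$. Otherwise $v\in\Omega$, $b(v)>0$ and $x=\nabla F(v)$. Put
$$v'\doteq v-\frac{\langle v,\zeta\rangle+s}n\,\zeta.$$
Then $\langle v',\zeta\rangle=-s$ and $|v'|^2\le|v|^2+s^2/n$. Thus $v'\in\Omega$, and $b(v')\le0$ by (15). It follows that
$$f(x)-f_\zeta(x)\le F(v')-F(v)-\langle\nabla F(v),v'-v\rangle\le|v'-v|^2=\frac{(|v|\xi+s)^2}n.$$
Finally, $0<|v|\xi+s\le s(4\xi^2+2|\xi|+1)\le5s(1+\xi^2)$, which gives (14). $\square$

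Let $\zeta$ be uniform on $\{\pm1\}^n$, and choose the subgradient $v$ independently of $\zeta$. Khintchine's inequality bounds every moment of $\xi$ uniformly in $v$ and $n$. Hence
$$\sup_x\mathbb E_\zeta\big(f(x)-f_\zeta(x)\big)^2\le Cs^4/n^2.\tag{16}$$

We may assume that $\mathbb E_fN<\infty$. The event that the rule stops within distance $\beta$ of the origin has probability at least $1-\gamma$ under $f$, and at most $\gamma$ under each $f_\zeta$. Let $q_1,q_2,\dots$ be the measurement points. The chain rule and the data processing inequality for relative entropy give
$$\frac1{2\sigma^2}\,\mathbb E_f\sum_{t\le N}\big(f(q_t)-f_\zeta(q_t)\big)^2\ge(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\frac13\log\frac1\gamma.\tag{17}$$
Under $f$, the measurement points do not depend on $\zeta$. Averaging (17) over $\zeta$ and using (16) proves (a).

For (b), apply Lemma 7 to $Q(x)=|x|^2/2$, and take $f_\zeta\doteq\max\{2Q_\zeta,0\}^{p/2}$. This function is convex and is minimized at $s\zeta$, with value zero. It satisfies
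$$0\le f-f_\zeta\le p|x|^{p-2}(Q-Q_\zeta).$$
The right side vanishes unless $|x|\le s(4|\xi|+2)$, so (16) holds with the bound $C_ps^{2p}/n^2$.

Replace $f_\zeta$ by its largest convex minorant with value at most $-\eta$ at $s\zeta$, where $\eta=s^p/n$. This changes it by at most $\eta$ and, by coercivity, makes $s\zeta$ the unique minimizer. Now (17) proves (b). For a test, translate so that $z=0$ and use the event of acceptance in (17). This completes the proof.

We close this section by comparing stopping with finding. In the setting of Theorem 2(c), run the procedure of Lemma 4 with $m=m_1$, followed by the refinement with $r=c\beta/\|M^{-1}\|_2^{1/2}$. By (12), this reaches distance $\beta$ with probability $0.9$ after $O(\sigma^2n^2\|H^{-1}\|_2^2\beta^{-4})$ measurements. Under Gaussian noise and at fixed confidence, a valid stop therefore costs at least a constant times
$$\big(\operatorname{tr}H^{-1}/\|H^{-1}\|_2\big)^2$$
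as much as an accurate candidate. This factor is $n^2$ for $H=I$.

## 6 Numerical Example

We evaluate the two scales with $\sigma^2=0.01$ and $\beta=0.1$, the values used in [3]. The table omits the absolute constants and the factor $\log(1/\gamma)$. It shows the dependence on $n$ and $H$, and its entries are not run lengths.

| $n$ | $H$ | Finding: $\sigma^2n^2\lVert H^{-1}\rVert_2^2\beta^{-4}$ | Stopping: $\Psi_2(H)$ |
|---|---|---|---|
| 4 | $I$ | $1.6\times10^3$ | $2.6\times10^4$ |
| 100 | $I$ | $10^6$ | $10^{10}$ |
| 100 | $\operatorname{diag}(1,2,\dots,100)$ | $10^6$ | $2.7\times10^7$ |
| 100 | $\operatorname{diag}(1,2^2,\dots,100^2)$ | $10^6$ | $2.7\times10^6$ |

The last three rows have the same dimension and the same least curvature. Stopping is much more expensive than finding when many directions are nearly as flat as the flattest one.

## 7 Concluding Remarks

We have constructed a stopping rule that needs no bound on curvature or on the initial error, and whose validity requires only unimodality and i.i.d. noise. At every regular convex objective, for Gaussian noise and inverse polynomially small $\beta$, its expected cost is optimal up to an absolute constant. That cost is governed by the trace of the inverse Hessian. Given a correct guess of the shape, the underlying test also has the optimal leading term at minima of the form $\|x\|_H^p$, up to a factor depending on $p$.

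The constants, and the exponent in the threshold on $\beta$, are large and have not been optimized. For general convex objectives, Theorem 2(b) is only a polynomial bound, and the exact cost remains open.
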